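# A short convergence proof for the Yang–Liu subgradient extragradient method in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Liu proved strong convergence of an anchored subgradient extragradient method to the common solution, nearest to the starting point, of an equilibrium problem and a fixed point problem. The bifunction is pseudomonotone, of Lipschitz type, jointly weakly continuous, and convex and subdifferentiable in its second variable. The mapping $S$ is quasi-nonexpansive with $I-S$ demiclosed at zero, and a common solution is assumed to exist. We give a short, self-contained proof of their theorem. It needs no preliminary bound on the iterates, no case distinction, no variational characterization of the projection and no convexity of the solution set. It also works under weaker conditions on the parameters $\alpha_n,\beta_n\in(0,1)$, namely $\alpha_n/\beta_n\to0$ and $\sum\alpha_n(1-\beta_n)=\infty$.

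**Keywords** Equilibrium problems · Pseudomonotone bifunction · Subgradient extragradient method · Halpern iteration

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem [1] asks for a point $x^*\in C$ with

$$f(x^*,y)\ge0,\quad\forall y\in C. \tag{1}$$

We write $EP(f)$ for its solution set and $F(S)$ for the fixed point set of a mapping $S:H\to H$. We look for the point of $\Omega=F(S)\cap EP(f)$ nearest to a given $x_0\in H$.

Extragradient methods for (1) were studied in [2]. The subgradient extragradient method [3] performs the second step over a half-space. It was combined with Halpern's anchoring [4] for variational inequalities in [5] and for equilibrium problems in [6]. Yang and Liu [7] added a fixed point step and a step size that requires no Lipschitz-type constants. To prove strong convergence, they first bound the iterates. They then treat two cases, using the lemmas of Xu [8] and Maingé [9] and the variational inequality that characterizes the projection onto $\Omega$.

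There are two known ways to shorten such proofs. One moves the case analysis into a general result, such as the scalar lemma of Saejung and Yotkaew [10] or the convergence theorem of Aoyama, Kimura and Kohsaka [11]; see [12] for short proofs based on the latter. The other divides the residual by the anchoring parameter, puts it into the error term of Xu's lemma, and examines a subsequence along which this term tends to its upper limit. This second route avoids the two cases, and it is the simplest one we know. We recall it from the literature on split feasibility problems but cannot name its first use. In the forms known to us, both routes still require the boundedness step and the projection inequality.

Recent work follows similar lines. Barros et al. [13] treat Halpern's iteration in $\mathbb R^n$ through another scalar lemma. For an anchored gradient method, Colao and Foglia [14, (3.4)] use a quantity close to our $E_n-d^2$ below, within a proof that retains boundedness, the projection inequality and Maingé's two cases.

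Our aim is to remove these remaining steps. We borrow the scaled residual from the second route, but we expand the anchoring step exactly instead of estimating it by an inner product. With $p\in\Omega$ nearest to $x_0$, $d=\|x_0-p\|$ and $\gamma_n=\alpha_n(1-\beta_n)$, this gives

$$\|x_{n+1}-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+\gamma_n(d^2-E_n)$$

for large $n$. Here $E_n$ is essentially a squared distance to $x_0$ plus a penalty on the residual. If $E_n$ were below $d^2-\varepsilon$ infinitely often, a weak cluster point would be a solution closer to $x_0$ than $p$. This last step is the classical argument for exterior penalty methods.

Section 2 fixes the assumptions, Sect. 3 recalls the algorithm and proves the theorem, and Sect. 4 concludes. Since the algorithm is unchanged, we refer to [7] for numerical experiments.

## 2 Preliminaries

**Definition 2.1** A mapping $S:H\to H$ with $F(S)\ne\emptyset$ is *quasi-nonexpansive* if $\|Sx-u\|\le\|x-u\|$ for all $x\in H$ and $u\in F(S)$. The mapping $I-S$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Su_n\to0$ imply $u\in F(S)$.

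The assumptions on $f$ are those of [7]:

- (A1) For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (A2) There are $c_1,c_2>0$ such that $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in H$.
- (A3) For each $x\in H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $H$.
- (A4) If $u_n\rightharpoonup u$ in $H$ and $v_n\rightharpoonup v$ with $v_n,v\in C$, then $f(u_n,v_n)\to f(u,v)$.

We denote the subdifferential of $f(x,\cdot)$ at $y$ by $\partial_2f(x,y)$, and put $N_C(y)=\{w\in H:\langle w,v-y\rangle\le0,\ \forall v\in C\}$.

We use three textbook facts [15]: bounded sequences in $H$ have weakly convergent subsequences, the norm is weakly lower semicontinuous, and closed convex sets are weakly closed. We also use the identity

$$\|\theta u+(1-\theta)v-p\|^2=\theta\|u-p\|^2+(1-\theta)\|v-p\|^2-\theta(1-\theta)\|u-v\|^2. \tag{2}$$

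**Remark 2.1** Under (A4) and demiclosedness of $I-S$ at zero, $\Omega$ is weakly sequentially closed. So if $\Omega\neq\emptyset$, it contains a point nearest to $x_0$: take a weak cluster point of a minimizing sequence. Uniqueness will follow from the proof of Theorem 3.1.

**Lemma 2.1** *Let $g:H\to\mathbb R$ and $K\subseteq H$ be convex. If $z$ minimizes $g+\frac12\|x-\cdot\|^2$ over $K$, then*

$$g(v)-g(z)\ge\langle x-z,v-z\rangle,\quad\forall v\in K.$$

*Proof* For $\theta\in(0,1)$, compare $z$ with $z+\theta(v-z)$. Convexity of $g$ gives
$$0\le\theta\,(g(v)-g(z))-\theta\langle x-z,v-z\rangle+\tfrac{\theta^2}2\|v-z\|^2 .$$
Divide by $\theta$ and let $\theta\to0$. □

## 3 Algorithm and its convergence

The method of [7] depends on two sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$.

**Algorithm 3.1** (Yang and Liu)

(Step 0) Fix $x_0\in H$, $\lambda_0>0$ and $\mu\in(0,1)$.

(Step 1) Let $y_n=\operatorname{argmin}\{\lambda_nf(x_n,y)+\frac12\|x_n-y\|^2:y\in C\}$.

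(Step 2) Select $w_n\in\partial_2f(x_n,y_n)$ with $x_n-\lambda_nw_n-y_n\in N_C(y_n)$, and let
$$T_n=\{v\in H:\langle x_n-\lambda_nw_n-y_n,v-y_n\rangle\le0\},$$
$$z_n=\operatorname{argmin}\{\lambda_nf(y_n,y)+\tfrac12\|x_n-y\|^2:y\in T_n\}.$$

(Step 3) Let $t_n=\alpha_nx_0+(1-\alpha_n)z_n$ and $x_{n+1}=\beta_nz_n+(1-\beta_n)St_n$. With
$$D_n=\|x_n-y_n\|^2+\|z_n-y_n\|^2,\qquad\Delta_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n),$$
put $\lambda_{n+1}=\min\{\mu D_n/(2\Delta_n),\lambda_n\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise. Repeat from Step 1 with $n+1$ in place of $n$.

**Remark 3.1** The steps can be carried out. By (A3), $f(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. So both minimizers exist and are unique, and the optimality condition in Step 1 supplies $w_n$ [15].

The definition of $N_C(y_n)$ gives $C\subseteq T_n$. The subgradient inequality and the definition of $T_n$ give

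$$\lambda_n\big(f(x_n,v)-f(x_n,y_n)\big)\ge\lambda_n\langle w_n,v-y_n\rangle\ge\langle x_n-y_n,v-y_n\rangle,\quad\forall v\in T_n. \tag{3}$$

The next two lemmas are the basic estimates of [7]. We prove them in full, assuming (A1)–(A3).

**Lemma 3.1** *The sequence $\{\lambda_n\}$ converges to some $\lambda>0$.*

*Proof* Let $c=\max\{c_1,c_2\}$. By (A2), $\Delta_n\le cD_n$. Hence $\lambda_n\ge\lambda_{n+1}\ge\min\{\mu/(2c),\lambda_n\}$, so the sequence is nonincreasing and bounded below by $\min\{\mu/(2c),\lambda_0\}$. □

**Lemma 3.2** *Let $p\in EP(f)$ and $\kappa=(1-\mu)/2$. For all large $n$,*

$$\|z_n-p\|^2\le\|x_n-p\|^2-\kappa D_n. \tag{4}$$

*Proof* Since $p\in C\subseteq T_n$, Lemma 2.1 gives $\lambda_n(f(y_n,p)-f(y_n,z_n))\ge\langle x_n-z_n,p-z_n\rangle$. By (1) and (A1), $f(y_n,p)\le0$. Adding (3) with $v=z_n$, we obtain

$$2\lambda_n\Delta_n\ge2\langle x_n-y_n,z_n-y_n\rangle+2\langle x_n-z_n,p-z_n\rangle=D_n+\|z_n-p\|^2-\|x_n-p\|^2 .$$

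By Step 3, $2\lambda_n\Delta_n\le\mu(\lambda_n/\lambda_{n+1})D_n$. By Lemma 3.1, $\mu\lambda_n/\lambda_{n+1}\to\mu<1-\kappa$, and (4) follows. □

**Theorem 3.1** *Let $f$ satisfy (A1)–(A4), let $S$ be quasi-nonexpansive with $I-S$ demiclosed at zero, and let $\Omega=F(S)\cap EP(f)\ne\emptyset$. Suppose that $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy*

$$\frac{\alpha_n}{\beta_n}\to0,\qquad\sum_{n=0}^\infty\alpha_n(1-\beta_n)=\infty. \tag{5}$$

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $P_\Omega(x_0)$, the unique point of $\Omega$ nearest to $x_0$.*

*In particular, this holds under the conditions of [7, Theorem 3.1], namely $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\in[a,b]\subset(0,1)$.*

*Proof* Let $p$ be any point of $\Omega$ nearest to $x_0$, and put $d=\|x_0-p\|$ and $\gamma_n=\alpha_n(1-\beta_n)$. Apply (2) to $x_{n+1}$, use $\|St_n-p\|\le\|t_n-p\|$, and then apply (2) to $t_n$:

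$$\begin{aligned}\|x_{n+1}-p\|^2&\le\beta_n\|z_n-p\|^2+(1-\beta_n)\|t_n-p\|^2-\beta_n(1-\beta_n)\|St_n-z_n\|^2\\&=(1-\gamma_n)\|z_n-p\|^2+\gamma_n\Big(d^2-(1-\alpha_n)\|x_0-z_n\|^2-\frac{\beta_n}{\alpha_n}\|St_n-z_n\|^2\Big).\end{aligned}$$

Insert (4) and note that $1-\gamma_n\ge\beta_n\ge\gamma_n\beta_n/\alpha_n$. For all large $n$ we get

$$\|x_{n+1}-p\|^2\le(1-\gamma_n)\|x_n-p\|^2+\gamma_n(d^2-E_n), \tag{6}$$

where

$$E_n=(1-\alpha_n)\|x_0-z_n\|^2+\frac{\beta_n}{\alpha_n}\big(\|St_n-z_n\|^2+\kappa D_n\big).$$

Fix $\varepsilon>0$. We claim that $E_n\ge d^2-\varepsilon$ for all large $n$.

Suppose instead that $E_n<d^2-\varepsilon$ along a subsequence; all limits in this paragraph are taken along it. By (5), $\alpha_n\to0$. The first term of $E_n$ therefore bounds $z_n$, and after a further extraction
$$z_n\rightharpoonup\bar z,\qquad\|x_0-\bar z\|^2\le d^2-\varepsilon .$$
Since $\beta_n/\alpha_n\to\infty$, the second term forces $St_n-z_n\to0$ and $D_n\to0$. Also $t_n-z_n=\alpha_n(x_0-z_n)\to0$. Thus $x_n$, $y_n$ and $t_n$ converge weakly to $\bar z$, and $t_n-St_n\to0$. Demiclosedness gives $\bar z\in F(S)$, and $y_n\in C$ gives $\bar z\in C$. For $v\in C$, pass to the limit in (3). The right-hand side tends to $0$, so (A4), (A1) and Lemma 3.1 yield
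$$\lambda f(\bar z,v)=\lambda\big(f(\bar z,v)-f(\bar z,\bar z)\big)\ge0 .$$
Hence $\bar z$ belongs to $\Omega$ and is closer to $x_0$ than $p$. This contradiction proves the claim.

By (6) and the claim, there is $N$ such that $\|x_{n+1}-p\|^2-\varepsilon\le(1-\gamma_n)(\|x_n-p\|^2-\varepsilon)$ for all $n\ge N$. Therefore

$$\|x_{n+1}-p\|^2-\varepsilon\le\big(\|x_N-p\|^2-\varepsilon\big)\prod_{k=N}^n(1-\gamma_k).$$

The product tends to $0$ because $\sum\gamma_k=\infty$. As $\varepsilon$ was arbitrary, $x_n\to p$. A sequence has only one limit, so the nearest point is unique.

Finally, the conditions of [7] imply (5), since they give $\alpha_n/\beta_n\le\alpha_n/a$ and $\gamma_n\ge(1-b)\alpha_n$. □

**Remark 3.2** The usual estimate of the anchoring step is
$$\|t_n-p\|^2\le(1-\alpha_n)\|z_n-p\|^2+2\alpha_n\langle x_0-p,t_n-p\rangle .$$
Its error term is linear in $t_n$. One then needs a separate bound on the iterates to obtain cluster points, and the projection inequality to determine the sign of the limit. The exact identity (2) keeps the term $\|x_0-z_n\|^2$, which does both jobs. It bounds the iterates at the indices that need attention, and its weak lower limit is compared directly with $d^2$. The closing product estimate is the elementary argument behind Xu's lemma [8].

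The proof also covers the method without a fixed point step, whose convergence is stated without proof in [7, Theorem 3.2]. We consider it with no stopping test.

**Corollary 3.1** *Let $f$ satisfy (A1)–(A4), with $EP(f)\ne\emptyset$. Let $\{\gamma_n\}\subset(0,1)$ satisfy $\gamma_n\to0$ and $\sum\gamma_n=\infty$. If the update of $x_n$ in Algorithm 3.1 is replaced by $x_{n+1}=\gamma_nx_0+(1-\gamma_n)z_n$, then $x_n\to P_{EP(f)}(x_0)$ strongly.*

*Proof* Take $S=I$, $\beta_n=(1-\gamma_n)/2$ and $\alpha_n=2\gamma_n/(1+\gamma_n)$. Then $\alpha_n(1-\beta_n)=\gamma_n$, so Step 3 produces the stated update. Moreover $\alpha_n/\beta_n=4\gamma_n/(1-\gamma_n^2)\to0$, so Theorem 3.1 applies. □

## 4 Conclusions

We have proved the theorem of Yang and Liu under their assumptions on $f$ and $S$ and the weaker parameter conditions (5). After the standard extragradient estimate, the proof consists of two applications of identity (2), one weak compactness argument and one product estimate. It uses no preliminary boundedness lemma, no form of Maingé's lemma, no projection inequality and no convexity of the solution set.
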